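\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Short Proofs of Tight Bounds for\\ Agent-Constrained Truthful Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the game of Deligkas, Lotfi and Voudouris, in which $k\ge2$ facilities must be hosted by distinct agents on the real line. Each agent pays either the sum or the maximum of its distances to the facilities, and the objective is the total cost. We give short, self-contained proofs of all their bounds on the approximation ratio of strategyproof mechanisms, including the tight bound of $10-4\sqrt5$ for randomized mechanisms with two facilities and sum costs. The same arguments determine two further optimal ratios for every $k\ge2$: $2-1/k$ for deterministic mechanisms with sum costs, and $1+k/2$ for randomized mechanisms with max costs.

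\medskip\noindent
{\bf Keywords:} Strategyproofness; Facility location; Social cost.
\end{abstract}

\section{Introduction}

Picture yourself running a cooperative of farms along a valley road. The cooperative has bought a grain dryer and a cold store, and each must be installed on the land of a different member. You ask every member to name the spot that suits them best, and you pick two of the answers. Everyone will travel to both machines, so a member may be tempted to name another spot in the hope of pulling one of them closer. How much extra travel must you accept to remove this temptation?

\citet{DLV} formalized this question and answered it for two facilities, with partial answers for more. Their analysis treats two facilities and $k$ facilities separately, characterizes optimal solutions, and verifies the incentives of its main randomized mechanism by computing the cost of each type of deviation. We show that all of these steps can be avoided.

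\subsection{The Model}

There are $n$ \emph{agents} with private positions on the real line and $k$ \emph{facilities}, where $n\ge k\ge2$. A \emph{solution} selects $k$ distinct agents and opens a facility at the reported position of each. Different agents may share a position. An agent at $t$ pays
\[
\sum_{j=1}^k|t-y_j|\quad\text{(\emph{sum-variant})}
\qquad\text{or}\qquad
\max_{1\le j\le k}|t-y_j|\quad\text{(\emph{max-variant})}
\]
for facilities at $y_1,\dots,y_k$. The \emph{social cost} $\SC$ is the total paid by all agents, and $\OPT$ is its minimum over all solutions.

A \emph{mechanism} maps the reports to a solution or, if it is randomized, to a distribution over solutions. It is \emph{strategyproof} if, whatever the others report, no agent can lower its expected cost by lying. For a given $k$, its \emph{approximation ratio} is the supremum of $\E[\SC]/\OPT$ over all $n$ and all positions, where $0/0=1$.

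\subsection{Our Contribution}

We prove the following statement, which contains all the approximation bounds in the theorems of \citet{DLV}.

\begin{theorem}\label{thm:main}
For every $k\ge2$, the smallest approximation ratio of a strategyproof mechanism is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & Deterministic & Randomized\\ \hline
sum-variant & $2-1/k$ & $10-4\sqrt5$ \ (for $k=2$ only)\\
max-variant & $k+1$ & $1+k/2$\\ \hline
\end{tabular}
\end{center}
Moreover, if $k=2$ and $n$ is even, a deterministic strategyproof mechanism is optimal in the sum-variant and $2$-approximate in the max-variant.
\end{theorem}

For $k\ge3$, \citet{DLV} placed the deterministic sum-variant ratio between $2-1/k$ and $2$, and left open both its exact value and the randomized case. To our knowledge, the upper bound $2-1/k$ and the tight bound $1+k/2$ are new for $k\ge3$.

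The proof rests on three observations.
\begin{itemize}
\item If we pair off agents from the outside in until fewer than $k$ remain, the total distance of each pair to a central facility does not depend on where that facility is. The upper bounds then take a few lines each, and no optimal solution has to be identified.
\item In the {\sc Reverse-Proportional} mechanism, the \emph{expected position} of the random facility is the median. Its strategyproofness therefore follows from that of the median, through a single affine function.
\item All four lower bounds come from one misreport in one family of instances with $k+1$ agents.
\end{itemize}
Section~\ref{sec:prelim} sets up the common tools. Sections~\ref{sec:sum} and~\ref{sec:max} prove the two rows of the table. No outside result is used.

\subsection{Related Work}

Approximate mechanism design for facility location goes back to \citet{PT}; \citet{survey} survey the area. The closest work to ours is of course that of \citet{DLV}. The mechanisms below are theirs, except that we extend {\sc Uniform} to $k\ge3$. Our lower-bound instances are rescaled versions of theirs, and they too match agents across the median and compare with the total distance to the median. What we contribute is the analysis. Their randomized lower bound for the sum-variant first modifies the mechanism so that it never selects both extreme agents. The lemma behind that step compares social costs but does not address whether strategyproofness survives. Our proof needs no such step.

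Several ingredients are standard. The strategyproofness of order statistics is classical \citep{Moulin}. Pairing the $i$-th agent from the left with the $i$-th from the right is used, for example, by \citet{FSY}. That an agent outside an interval cares only about the mean of a lottery on it is used, for example, by \citet{BGS}.

Among later papers, \citet{DKV} study a distributed version of the game, and their two-facility analysis contains an estimate similar to \eqref{eq:max} below. \citet{CS} select the $k$ middle agents in order to bound the distortion of peer selection. A separate line of work fixes the candidate locations in advance \citep{LV,KVZ,GA}, which leads to different ratios. In particular, \citet{GA} still quote the bounds $2-1/k$ and $2$ for the present model.

\section{Central Solutions and Hard Instances}\label{sec:prelim}

Sort the reports as $x_1\le\dots\le x_n$, breaking ties in a fixed way, and refer to agents by rank. Define
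\[
m=x_{\lceil n/2\rceil},\qquad f(y)=\sum_{i=1}^n|x_i-y|,\qquad F=f(m),\qquad D_i=x_{n+1-i}-x_i\quad(i\le\lceil n/2\rceil).
\]
The numbers $D_i$ are non-negative and non-increasing. Let
\[
h=\lfloor (n-k)/2\rfloor+1\ge1,\qquad c=n-2h\in\{k-2,\,k-1\}.
\]
We call $(i,n+1-i)$ an \emph{outer pair} if $i\le h$, and we call the other $c$ agents \emph{inner}. The \emph{central solutions} are
\[
\{h,\dots,n+1-h\}\ \text{ if } c=k-2;
\qquad
\{h,\dots,n-h\}\ \text{ and }\ \{h+1,\dots,n+1-h\}\ \text{ if } c=k-1.
\]
Each contains all inner agents and has its facilities in $[x_h,x_{n+1-h}]$.

The {\sc Median-Ball} mechanism returns a central solution. When there are two, it takes the right one for even $k$ and the left one for odd $k$, although this choice will play no role. For $k=2$ it is the {\sc Two-Medians} (even $n$) or {\sc Median-Right} (odd $n$) mechanism of \citet{DLV}. The {\sc Uniform} mechanism returns a uniformly random central solution.

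\begin{lemma}\label{lem:rank}
If an agent at $t$ misreports and thereby changes the $j$-th smallest report from $x_j$ to $x'_j$, then $|t-x'_j|=|t-x_j|+|x_j-x'_j|$.
\end{lemma}

\begin{proof}
If $x_j<t$, then $j$ other agents report at most $x_j$, so $x'_j\le x_j<t$. The case $x_j>t$ is symmetric, and the case $x_j=t$ is trivial.
\end{proof}

So a lie never brings the facility of a given rank closer. Hence {\sc Median-Ball} and {\sc Uniform} are strategyproof in both variants.

\begin{lemma}\label{lem:pair}
We have $F=\sum_i D_i$. Furthermore:
\begin{enumerate}
\item[(a)] $f(y)\ge F$ for all $y$, and $f(y)\ge F+|y-m|$ if $n$ is odd;
\item[(b)] $f(y)\le F+c\,|y-m|$ for all $y\in[x_h,x_{n+1-h}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\le n/2$, the pair $(i,n+1-i)$ contributes at least $D_i$ to $f(y)$, with equality when $y$ lies between its members, as $m$ does. If $n$ is odd, the unpaired agent contributes $|y-m|$, and $D_{\lceil n/2\rceil}=0$. This gives the formula for $F$ and (a). In (b), the outer pairs contribute equally to $f(y)$ and $f(m)$, while the contributions of each inner agent differ by at most $|y-m|$.
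\end{proof}

By (a), $\OPT\ge kF$ in the sum-variant and $\OPT\ge F$ in the max-variant.

\paragraph{Hard instances.}
For $\alpha\in[0,1/2]$ and $\beta=1-\alpha$, consider
\[
I=(-\beta,\underbrace{0,\dots,0}_{k-1},\beta)
\qquad\text{and}\qquad
J=(-\beta,\underbrace{0,\dots,0}_{k-1},\alpha).
\]
Call the first agent \emph{left} and the last one \emph{right}. The right agent can turn $I$ into $J$ by lying. Every solution omits exactly one agent. Reflecting the line preserves strategyproofness and the approximation ratio, so for any given $\alpha$ and mechanism we may assume that
\begin{equation}\label{eq:sym}
\Pr[\text{left is omitted in }I]\le\Pr[\text{right is omitted in }I].
\end{equation}
We write $p$ for the probability that the left agent hosts a facility in $J$.

\section{Sum-variant}\label{sec:sum}

Here the social cost is the sum of $f$ over the facilities. We begin with the deterministic upper bound.

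\begin{theorem}\label{thm:sum-det}
In the sum-variant, {\sc Median-Ball} has approximation ratio at most $2-1/k$. It is optimal if $k=2$ and $n$ is even.
\end{theorem}

\begin{proof}
Let $W$ be a central solution. By Lemma~\ref{lem:pair}(b),
\[
\SC=\sum_{j\in W}f(x_j)\le kF+c\sum_{j\in W}|x_j-m|\le(k+c)F .
\]
So the ratio is at most $1+c/k$. Finally, $c\le k-1$, and $c=0$ if $k=2$ and $n$ is even.
\end{proof}

We turn to randomized mechanisms for $k=2$. By Theorem~\ref{thm:sum-det}, only odd $n$ remains. In this case $c=1$, and the three middle reports are $\ell=x_h$, $m=x_{h+1}$ and $r=x_{h+2}$. The {\sc Reverse-Proportional} mechanism opens one facility at $m$ and the other at a random point $Y\in\{\ell,r\}$, where
\[
\Pr[Y=\ell]=\frac{r-m}{r-\ell},\qquad \Pr[Y=r]=\frac{m-\ell}{r-\ell}.
\]
If $\ell=r$, it uses either neighbour. In all cases,
\[
\E[Y]=m .
\]

\begin{theorem}\label{thm:sp}
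In the sum-variant with $k=2$ and odd $n$, {\sc Reverse-Proportional} is strategyproof.
\end{theorem}

\begin{proof}
Fix an agent at $t$. Let $\ell,m,r,Y$ refer to its truthful report, and $\ell',m',r',Y'$ to a lie. We claim that some affine function $\varphi$ with slope in $[-1,1]$ always satisfies
\[
|t-Y|=\varphi(Y)\qquad\text{and}\qquad |t-Y'|\ge\varphi(Y').
\]
If $t\le\ell$, take $\varphi(y)=y-t$, and if $t\ge r$, take $\varphi(y)=t-y$. Otherwise $\ell<t<r$, and we take the affine function that agrees with $y\mapsto|t-y|$ at $\ell$ and $r$. Its slope is in $[-1,1]$, and by convexity $\varphi(y)\le|t-y|$ outside $(\ell,r)$. Since $h$ other agents report at most $\ell$ and $h$ others report at least $r$, we have $\ell'\le\ell$ and $r'\ge r$. So $Y'$ lies outside $(\ell,r)$, and the claim holds.

Taking expectations, the agent pays $|t-m|+\varphi(m)$ for the truth and at least $|t-m'|+\varphi(m')$ for the lie. By Lemma~\ref{lem:rank}, the lie raises its cost by at least $|m'-m|+\varphi(m')-\varphi(m)\ge0$.
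\end{proof}

The same function governs the randomized upper and lower bounds. For $\alpha\in[0,1/2]$, put $u=2+\alpha$. By the AM--GM inequality,
\begin{equation}\label{eq:R}
R(\alpha):=\frac{2+2\alpha(1-\alpha)}{2+\alpha}=10-2\Big(u+\frac5u\Big)\le10-4\sqrt5,
\end{equation}
with equality at $\alpha=\sqrt5-2$.

\begin{theorem}\label{thm:sum-rand}
In the sum-variant with $k=2$ and odd $n$, {\sc Reverse-Proportional} has approximation ratio at most $10-4\sqrt5$.
\end{theorem}

\begin{proof}
If $\ell=r$, both facilities are at $m$, which is optimal. Otherwise, rescale so that $r-\ell=1$; then $F\ge D_h=1$. Let $\alpha\le\beta=1-\alpha$ be the distances from $m$ to its two neighbours. These are chosen with probabilities $\beta$ and $\alpha$, respectively, so Lemma~\ref{lem:pair}(b) gives
\[
\E[\SC]\le2F+\E|Y-m|=2F+2\alpha\beta .
\]
Every solution has a facility at distance at least $\alpha$ from $m$, so $\OPT\ge2F+\alpha$ by Lemma~\ref{lem:pair}(a). As $2\alpha\beta\ge\alpha$, the quotient $(2F+2\alpha\beta)/(2F+\alpha)$ is non-increasing in $F$. It is therefore at most $R(\alpha)$, and \eqref{eq:R} applies.
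\end{proof}

One argument shows that neither upper bound can be improved.

\begin{theorem}\label{thm:sum-lower}
In the sum-variant, every deterministic strategyproof mechanism has approximation ratio at least $2-1/k$. For $k=2$, every randomized strategyproof mechanism has approximation ratio at least $10-4\sqrt5$.
\end{theorem}

\begin{proof}
In $I$, the right agent pays $(k-1)\beta$, $k\beta$ or $(k+1)\beta$, according to whether the left agent, a middle agent or the right agent is omitted. By \eqref{eq:sym}, its expected cost is at least $k\beta$. If it reports $\alpha$ instead, it pays $k\beta-\alpha$ when the left agent is omitted, and at most $(k+1)\beta=k\beta-\alpha+1$ otherwise. Strategyproofness thus gives $k\beta\le k\beta-\alpha+p$, that is,
\[
p\ge\alpha .
\]
In $J$ we have $F=f(0)=1$, $f(\alpha)=1+(k-1)\alpha$ and $f(-\beta)=1+(k-1)\beta$. So omitting the left agent costs $k+(k-1)\alpha$, while every other solution costs at least $k+(k-1)\beta$. The ratio is therefore at least
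\[
\frac{k+(k-1)\big((1-p)\alpha+p\beta\big)}{k+(k-1)\alpha}.
\]
For a deterministic mechanism and $\alpha>0$ we must have $p=1$, and letting $\alpha\to0$ gives $2-1/k$. For $k=2$, the inequalities $p\ge\alpha$ and $\beta\ge\alpha$ show that the expression is at least $R(\alpha)$, and we take $\alpha=\sqrt5-2$.
\end{proof}

\section{Max-variant}\label{sec:max}

The same outer pairs now handle deterministic and randomized mechanisms together.

\begin{theorem}\label{thm:max-upper}
In the max-variant, {\sc Median-Ball} has approximation ratio at most $k+1$, and at most $2$ if $k=2$ and $n$ is even. {\sc Uniform} has approximation ratio at most $1+k/2$.
\end{theorem}

\begin{proof}
Take a central solution with extreme facilities $a\le b$, and let $L=b-a$. The outer pair $(i,n+1-i)$ pays $(b-x_i)+(x_{n+1-i}-a)=D_i+L$. Each inner agent lies in $[a,b]$ and pays at most $L$. Hence
\begin{equation}\label{eq:max}
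\SC\le F+(h+c)L .
\end{equation}
Since $hL\le hD_h\le F\le\OPT$, the ratio of {\sc Median-Ball} is at most $2+c/h$. This is at most $k+1$, and it equals $2$ if $k=2$ and $n$ is even.

For {\sc Uniform}, assume $n>k$, as otherwise there is only one solution. Let $g=\lceil(n-k)/2\rceil+1\ge2$, so that $h+c=g+k-2$. We claim that $\E[L]\le F/g$. If $c=k-2$, then $g=h$ and this was just shown. If $c=k-1$, then $g=h+1$ and
\[
\E[L]=\frac{(x_{n-h}-x_h)+(x_{n+1-h}-x_{h+1})}{2}=\frac{D_{g-1}+D_g}{2}\le\frac{D_1+\dots+D_g}{g}\le\frac Fg,
\]
because the $D_i$ are non-increasing. By \eqref{eq:max}, the ratio is at most $2+(k-2)/g\le1+k/2$.
\end{proof}

The matching lower bounds use the hard instances with $\alpha=0$.

\begin{theorem}\label{thm:max-lower}
In the max-variant, every strategyproof mechanism has approximation ratio at least $1+k/2$, and at least $k+1$ if it is deterministic.
\end{theorem}

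\begin{proof}
Let $\alpha=0$, and let $q$ be the probability that the left agent hosts a facility in $I$. By \eqref{eq:sym}, $q\ge1/2$. Every solution in $I$ or $J$ has a facility at $0$. So the agent at $1$ pays $1+q$ in expectation for the truth and $1+p$ for reporting $0$, which forces $p\ge q\ge1/2$. In $J$, the social cost is $k+1$ if the left agent hosts a facility and $1$ otherwise. The ratio is thus at least $1+kp\ge1+k/2$. For a deterministic mechanism, $p\ge1/2$ means $p=1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.\footnote{For $k=2$ and odd $n$, the proofs of \citet{DLV} also contain three estimates that depend on $n$. These follow as well, with $h=(n-1)/2$ and $c=1$. In Theorem~\ref{thm:sum-det}, the bound $\sum_{j\in W}|x_j-m|\le D_h\le F/h$ gives the ratio $n/(n-1)$. In Theorem~\ref{thm:max-upper}, $2+c/h=2n/(n-1)$ for {\sc Median-Ball}. For {\sc Uniform}, $D_{h+1}=0$ gives $\E[L]\le F/(2h)$ and the ratio $(3n-1)/(2n-2)$.}

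\section{Conclusion and Open Problems}

One pairing of the agents, one identity for the mean of a lottery, and one family of instances suffice for the bounds of \citet{DLV}. They also settle three of the four combinations of cost variant and mechanism type for every $k$. We do not resolve the fourth, the randomized sum-variant, for $k\ge3$. A natural first question is which lotteries over $k$ agents admit an affine argument like that of Theorem~\ref{thm:sp}. In addition, our lower bounds use exactly $k+1$ agents, and it would be interesting to know the optimal ratios for each fixed pair $(n,k)$.

\end{document}
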